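# Minimax Uniform Rates for Partial Derivative Estimation in Function-Valued Processes, and the Gain from Cross-Visit Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random surface $X(s,t)$ is observed with noise on $n$ subjects, at $M$ random visits per subject and $L$ random points per visit. We determine the minimax sup-norm rates, at confidence level $1-n^{-2}$, for the $s$-derivatives of the mean, the marginal covariance kernel, and a marginal eigenfunction with a separated eigenvalue. The numbers $M$ and $L$ may grow at any rate. We assume known Hölder orders of at least two, a fourth-moment condition, and regular but unknown design densities. The bounds match up to constants, except for a logarithmic gap for the mean at one critical smoothness. When the covariance between visits is also smooth, products of measurements from different visits can improve the rate for the kernel by a power of $n$ over every estimator that ignores subject labels. They also give optimal estimators when each visit has only one measurement and $M\ge2$.

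## 1. Introduction

In many longitudinal studies, each visit produces a curve. Park and Staicu [1] and Chen, Delicado, and Müller [2] describe such data through the eigenfunctions of a marginal kernel, obtained by integrating the within-visit covariance over time. Following the approach of Liu and Müller [3], Ma, Zhou, and Luo [4] estimated the $d$th derivatives of the mean, the marginal kernel, and its eigenfunctions. Their Theorems 1, 2, and 4 give almost sure uniform rates for sparse and dense designs. For $d\ge1$ these rates are never faster than $(\log n/n)^{1/(d+2)}$. Those for the kernel and the eigenfunctions do not improve with the number of visits, and no lower bounds are given.

Much more is known when each subject contributes one curve. Transitions from sparse to dense sampling are studied in [5–7], and derivatives in [8]. Hall, Müller, and Wang [9] showed that undersmoothing gives univariate rates for eigenfunctions, and Yan and Yao [10] obtain minimax rates for eigenfunctions of growing index. On a common grid, Holzmann and Wilk [11] give optimal sup-norm rates for eigenfunctions, and Berger and Holzmann [12] give nearly optimal rates for mean derivatives. For spatially indexed curves, Zhang and Li [13] and Hu and Dette [14] smooth products of measurements from neighbouring sites and prove upper bounds. These works do not determine the optimal rates for the three-level design of [4].

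We determine those rates for balanced designs, under assumptions that are stated and compared with those of [4] in Section 3. There are three main findings.

1. Visits can replace measurements within a visit. If $d$ is at most half the smoothness in $s$, all three targets can be estimated at rate $(\log n/n)^{1/2}$ with two measurements per visit and sufficiently many visits.
2. The marginal kernel involves only covariances at equal times. Yet if the cross-time covariance is smooth, equal-time products are in general insufficient for estimating it optimally. We find the optimal rate with and without this smoothness. For $L\ge2$ and $M\le n$, we also prove a separate lower bound for all estimators that ignore subject labels, including that of [4].
3. For eigenfunctions, cross-time smoothness does not change the rate when $L\ge2$. When $L=1$ and $M\ge2$, it makes estimation possible, and the optimal rate has one additional term.

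Several devices are borrowed. Products from neighbouring curves appear in [13, 14], smoothing on one side of a diagonal in [15], and undersmoothing in [9]. Medians over blocks are a classical tool, applied to regression in [16]. Our mean estimator uses a time resolution that depends on the scale in $s$, as hyperbolic wavelet estimators do [17].

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Models and Estimation

### 2.1. Representations

Let $X$ be a jointly measurable process on $[0,1]^2$ with mean $\mu$, and put $X^c=X-\mu$. Write

$$C(s,u;t,v)=E\{X^c(s,t)X^c(u,v)\},\qquad D(s,u;t,v)=E\{X(s,t)X(u,v)\}.$$

The marginal kernel is

$$G(s,u)=\int_0^1C(s,u;t,t)\,dt .$$

It has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and normalized eigenfunctions $\psi_1,\psi_2,\dots$. We observe the design points and

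$$Y_{iml}=X_i(S_{iml},T_{im})+\varepsilon_{iml},\qquad i\le n,\ m\le M,\ l\le L. \tag{1}$$

Fix smoothness orders $\alpha\ge2$ in $s$ and $\beta\ge2$ in $t$, and integers $0\le d<\alpha$ and $j\ge1$. The targets are $\partial_s^d\mu$, $\partial_s^dG$, and $\psi_j^{(d)}$.

Put $\nu=n/\log n$ and $\vartheta=\beta/(2\beta+1)$. With negative powers of zero read as $\infty$, define

$$\begin{aligned}
\eta_\mu&=\nu^{-1}+(\nu M)^{-\beta/(\beta+1)}+(\nu ML)^{-1/(2+1/\alpha+1/\beta)},\\
\eta_0&=\nu^{-1}+(\nu ML)^{-1/(2+1/\alpha)},\\
\eta_1&=\{\nu ML(L-1)\}^{-1/(2+2/\alpha)},\\
\eta_2&=\{\nu M(M-1)L^2\}^{-1/(2+2/\alpha+1/\beta)},\\
\eta_3&=\{\nu M(M-1)\}^{-1/(2+1/\alpha+1/\beta)}.
\end{aligned}\tag{2}$$

### 2.2. Estimation

Form $K=\lceil A\log n\rceil$ disjoint blocks of $N=\lfloor n/K\rfloor\asymp\nu$ subjects. Steps 1–4 are carried out in each block. The constants $A$, $c_0$, and $C_0$ are fixed in the proofs. For $0<x\le1$, let $[x]$ be the smallest number of the form $2^{-k}$ that is at least $x$.

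*Step 1. Cellwise polynomial fits.* For dyadic $h$ and $\delta$, partition $[0,1]$ into intervals $I$ of length $h$, and into intervals $J$ of length $\delta$. We use three regressions. In each, a *unit* $p$ has a time label $\tau_p$ and a set $\mathcal R_p$ of *records* $(x,y)$, and $F$ denotes the regression function.

| Type | Unit | $\tau_p$ | Records | $F$ |
|---|---|---|---|---|
| 0 | $(i,m)$ | $T_{im}$ | $(S_{iml},Y_{iml})$ | $\mu(s,t)$ |
| 1 | $(i,m)$ | $T_{im}$ | $((S_{iml},S_{iml'}),Y_{iml}Y_{iml'})$, $l\ne l'$ | $D(s,u;t,t)$ |
| 2 | $(i,m,m')$, $m\ne m'$ | $(T_{im},T_{im'})$ | $((S_{iml},S_{im'l'}),Y_{iml}Y_{im'l'})$, all $l,l'$ | $D(s,u;t,v)$ |

For types 0 and 1, put $J^*=J$ and $w=(NM\delta)^{-1}$. For type 2, put $J^*=\{(t,v)\in J^2:t\le v\}$ and $w=\{NM(M-1)\delta^2\}^{-1}$.

Let $a_I$ be the vector of monomials of degree less than $\alpha$ on $I$. Let $z_J$ be the vector of monomials of degree less than $\beta$ in each coordinate on $J^*$. In both, coordinates are rescaled to $[0,1]$, and the vectors vanish outside their domains.

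A *cell* is $Q=I\times I'\times J^*$, with basis $b_Q=a_I\otimes a_{I'}\otimes z_J$. For type 0, here and below, everything referring to $u$ or $I'$ is omitted. Define

$$\mathbb A g=\frac{w}{h^{\dim x}}\sum_p\frac1{|\mathcal R_p|}\sum_{(x,y)\in\mathcal R_p}g(x,\tau_p,y),\qquad \hat\Gamma_Q=\mathbb A(b_Qb_Q^T).$$

On $Q$, set $\hat F=b_Q^T\hat\Gamma_Q^{-1}\mathbb A(b_Qy)$ if $\lambda_{\min}(\hat\Gamma_Q)\ge c_0$, and $\hat F=0$ otherwise. The type 0 fit is denoted by $\hat\mu_{h,\delta}$, and the others by $\hat D$. Write $\bar t=t$ for types 0 and 1, and $\bar t=(t,t)$ for type 2.

*Step 2. The mean.* Put $h=[\eta_\mu^{1/\alpha}]=2^{-k^*}$ and, for $0\le k\le k^*$,

$$\bar\eta_k=\eta_\mu\vee\{2^{-k\alpha}/(\nu M)\}^{\vartheta},\qquad \delta_k=[\bar\eta_k^{1/\beta}].$$

Let $\Pi_k$ be the $L^2(ds)$ projection onto piecewise polynomials of degree less than $\alpha$ on dyadic intervals of length $2^{-k}$, with $\Pi_{-1}=0$. The block estimator is $\hat\mu_{h,\delta_0}$ if $d=0$, and $\partial_s^d\hat\mu_{h,\delta_{k^*}}$ if $d\ge\alpha/2$. Otherwise it is

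$$\partial_s^d\sum_{k=0}^{k^*}(\Pi_k-\Pi_{k-1})\hat\mu_{h,\delta_k}. \tag{3}$$

Derivatives are taken within cells.

*Step 3. The marginal kernel.* Given $\eta$, put $h=[\eta^{1/\alpha}]$, $\delta=[\eta^{1/\beta}]$, and

$$\tilde G(s,u)=\int_0^1\Big\{\tfrac12\hat D(s,u,\bar t)+\tfrac12\hat D(u,s,\bar t)-\hat\mu_{h,\delta}(s,t)\hat\mu_{h,\delta}(u,t)\Big\}dt. \tag{4}$$

The block estimator is $\partial_s^d\tilde G$. If cross-time smoothness (Assumption 4) is assumed and $\eta_2<\eta_1$, use type 2 with $\eta=C_0(\eta_0+\eta_2)$. Otherwise use type 1 with $\eta=C_0(\eta_0+\eta_1)$.

*Step 4. The eigenfunction.* Recompute (4). If $L\ge2$, use type 1 with $\eta=C_0\eta_0$. If $L=1$, use type 2 with $\eta=C_0(\eta_0+\eta_3)$. Let $\tilde\psi$ be a normalized eigenfunction for the $j$th largest positive eigenvalue of $\tilde G$, or zero if there is none. The block estimator is $\tilde\psi^{(d)}$.

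*Step 5. Aggregation.* Take the median of the $K$ block estimators at each point of a regular grid of mesh $1/\lceil n^{\alpha/(\alpha-d)}\rceil$, and extend it piecewise constantly. For the eigenfunction, first choose the sign of each $\tilde\psi$ so that it has nonnegative inner product with a fixed $j$th eigenfunction of the aggregated Step 3 estimator of $G$.

## 3. Asymptotic Theory

The Hölder norm $\mathcal H^a$ bounds all partial derivatives of total order at most $\lceil a\rceil-1$, and the Hölder constants, with exponent $a-\lceil a\rceil+1$, of those of highest order. Fix a constant $B$, sufficiently large in terms of $\alpha,\beta,j$.

*Assumption 1.* The $X_i$ are iid copies of $X$. The errors are iid and centred, with variance at most $B$. The vectors $(T_{im},S_{im1},\dots,S_{imL})$ are iid, and these three collections are independent. The time $T_{im}$ has density $f_T$. Given $T_{im}=t$, the $S_{iml}$ are iid with density $f(\cdot\mid t)$. Both densities take values in $[B^{-1},B]$, and

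$$|f(s\mid t)-f(s\mid v)|\le B|t-v|^{\beta/2}.$$

*Assumption 2.* For all $t,u,v$ and all finite signed measures $\omega$, the variable $U=\int X^c(s,t)\,\omega(ds)$ satisfies $E\{U^2X^c(u,v)^2\}\le B\,EU^2$.

*Assumption 3.* The functions $s\mapsto\mu(s,t)$ and $(s,u)\mapsto C(s,u;t,t)$ have $\mathcal H^\alpha$ norm at most $B$. The functions $t\mapsto\mu(s,t)$ and $t\mapsto C(s,u;t,t)$ have $\mathcal H^\beta$ norm at most $B$.

*Assumption 4.* The functions $(s,u)\mapsto C(s,u;t,v)$ have $\mathcal H^\alpha$ norm at most $B$. The functions $(t,v)\mapsto C(s,u;t,v)$ have $\mathcal H^\beta$ norm at most $B$ on the triangle $\{t\le v\}$.

*Assumption 5.* With $\lambda_0=\infty$, we have $\min(\lambda_{j-1}-\lambda_j,\lambda_j-\lambda_{j+1})\ge B^{-1}$.

Let $\mathcal P_1$ be the class defined by Assumptions 1–3, and let $\mathcal P_2\subset\mathcal P_1$ be defined by Assumptions 1–4.

The last condition in Assumption 1 is Lipschitz continuity when $\beta=2$. When $\beta>2$, it means that $S$ and $T$ are independent. Assumption 2 holds for bounded processes, for Gaussian processes, and whenever the variables $U$ have uniformly bounded kurtosis. With Assumption 3 it gives $EX^c(s,t)^4\le B^2$. Assumption 4 permits a kink at $t=v$, so it covers Brownian and Ornstein–Uhlenbeck dependence between visits.

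The setting of [4] corresponds to $\mathcal P_1$ with $\alpha=d+2$ and $\beta=2$, although neither set of assumptions contains the other. We require conditionally independent locations, mixed derivatives in $(s,u)$, and Assumption 2. We do not require moments of $\sup|X|$, error moments beyond the second, or twice differentiable densities.

We call $r=r(n,M,L)$ the *minimax rate* for a target $\Theta$ over a class $\mathcal P$ if, for all $n\ge n_0$,

$$\inf_{\hat\Theta}\sup_{P\in\mathcal P}P(\|\hat\Theta-\Theta\|_\infty>C_1r)\le n^{-2},\qquad
\inf_{\hat\Theta}\sup_{P\in\mathcal P}P(\|\hat\Theta-\Theta\|_\infty\ge c_1r)\ge n^{-1}. \tag{5}$$

For eigenfunctions, the loss is minimized over the sign. The constants $n_0,c_1,C_1$, and those implicit in $\lesssim$, depend only on $\alpha,\beta,d,j,B$. In particular they do not depend on $M$ or $L$.

All upper bounds below are attained by the estimators of Section 2.2. By the Borel–Cantelli lemma, their errors are $O(r)$ almost surely, which is the mode of convergence used in [4].

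### 3.1. Uniform Convergence Rates for the Mean and Its Partial Derivatives

**Theorem 1.** *Let $M,L\ge1$ and $d\ne\alpha\vartheta$. The minimax rate for $\partial_s^d\mu$ over $\mathcal P_1$ is*

$$\nu^{-1/2}+(\nu M)^{-\vartheta}+\eta_\mu^{1-d/\alpha}. \tag{6}$$

*If $d=\alpha\vartheta$, the lower bound is unchanged, and the upper bound holds with the second term multiplied by $\log n$.*

*Remark 1.* For $d=1$, $\alpha=3$, and $\beta=2$, the comparison with [4, Remark 2] is as follows. Here "large" can be read as at least $n^2$.

| $M$ | $L$ | Rate in [4] | Minimax rate |
|---|---|---|---|
| bounded | bounded | $\nu^{-2/9}$ | $\nu^{-4/17}$ |
| bounded | large | $\nu^{-1/4}$ | $\nu^{-2/5}$ |
| large | bounded | $\nu^{-2/7}$ | $\nu^{-1/2}$ |
| large | large | $\nu^{-1/3}$ | $\nu^{-1/2}$ |

The contribution $\nu^{-(1-d/\alpha)}$ to (6) matters only when $d>\alpha/2$. Its exponent agrees with the rough-path exponent of [12] for paths of smoothness $\alpha/2$.

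### 3.2. Uniform Convergence Rates for the Marginal Kernel and Its Partial Derivatives

**Theorem 2.**

*(1) If $L\ge2$, the minimax rate for $\partial_s^dG$ over $\mathcal P_1$ is*

$$\nu^{-1/2}+(\eta_0+\eta_1)^{1-d/\alpha}. \tag{7}$$

*(2) If $ML\ge2$, the minimax rate for $\partial_s^dG$ over $\mathcal P_2$ is*

$$\nu^{-1/2}+\{\eta_0+\min(\eta_1,\eta_2)\}^{1-d/\alpha}. \tag{8}$$

Call an estimator *visit-pooled* if it is invariant under all permutations of the $nM$ visits $(T_{im},(S_{iml},Y_{iml})_{l\le L})$. In model (1), the kernel estimator of [4] is visit-pooled for any deterministic bandwidths. The next theorem shows that, for $M\le n$ and up to logarithms, such estimators cannot improve on the term $\eta_1$, even over the smaller class.

**Theorem 3.** *Let $L\ge2$, $M\le n$, and $n\ge n_0$. Every visit-pooled estimator $\hat\Theta$ satisfies*

$$\sup_{P\in\mathcal P_2}P\Big\{\|\hat\Theta-\partial_s^dG\|_\infty\ge c_1(nML^2)^{-(\alpha-d)/(2\alpha+2)}\Big\}\ge\frac14 .$$

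*Remark 2.* Let $d=1$, $\alpha=3$, $\beta=2$, and $L=2$. The rate in [4, Remark 3] is $\nu^{-2/9}$ for every $M$. The rate (8) has four regimes.

| Number of visits | Minimax rate over $\mathcal P_2$ |
|---|---|
| $M\le\nu^{3/13}$ | $(\nu M)^{-1/4}$ |
| $\nu^{3/13}\le M\le\nu^{5/9}$ | $(\nu M^2)^{-4/19}$ |
| $\nu^{5/9}\le M\le\nu^{3/4}$ | $(\nu M)^{-2/7}$ |
| $M\ge\nu^{3/4}$ | $\nu^{-1/2}$ |

At $M\asymp n^{3/4}$, the optimal rate is $(\log n/n)^{1/2}$, whereas no visit-pooled estimator improves on $n^{-7/16}$.

### 3.3. Uniform Convergence Rates in FPCA

**Theorem 4.** *Add Assumption 5 to the definitions of both classes.*

*(1) If $L\ge2$, the minimax rate for $\psi_j^{(d)}$ over each of $\mathcal P_1$ and $\mathcal P_2$ is*

$$\Big(\frac{\log n}{n}\Big)^{1/2}+\Big(\frac{\log n}{n}\Big)^{1-d/\alpha}+\Big(\frac{\log n}{nML}\Big)^{(\alpha-d)/(2\alpha+1)}. \tag{9}$$

*(2) If $L=1$ and $M\ge2$, the minimax rate over $\mathcal P_2$ is the sum of (9) and*

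$$\Big(\frac{\log n}{nM^2}\Big)^{(\alpha-d)/(2\alpha+1+\alpha/\beta)}. \tag{10}$$

*Remark 3.* When $L\ge2$, the rate depends on the design only through $n$ and $ML$. For $d=1$ and $\alpha=3$, it is $\nu^{-1/2}+(\nu ML)^{-2/7}$. The corresponding bound in [4, Theorem 4(4)] is never of smaller order than $\nu^{-1/3}$.

## 4. Related Issues

### 4.1. Unbalanced Designs

The paper [4] allows arbitrary counts $M_i$ and $L_{im}$. Suppose that all $L_{im}\ge2$. If $M_i\asymp M$ and $L_{im}\asymp L$, Theorems 1, 2, and 4 remain valid, because the design lies between two balanced designs with the same rates.

For general counts, define

$$\bar M^{-1}=n^{-1}\sum_iM_i^{-1},\qquad \bar L^{-1}=n^{-1}\sum_iM_i^{-1}\sum_mL_{im}^{-1}.$$

By Markov's inequality, at least $n/2$ subjects have at least $\bar M/8$ visits with at least $\max(2,\bar L/8)$ measurements each. Our almost sure upper bounds therefore hold with $M\asymp\bar M$ and $L\asymp\bar L$. We do not claim optimality for strongly unbalanced designs.

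### 4.2. Confidence Level and Tuning

The proofs also give the lower bounds in (5) with probability $1/4$, provided the term $\nu^{-1/2}$ is replaced by $n^{-1/2}$. The nonparametric terms, including their logarithms, are thus necessary at fixed confidence as well. We leave open whether the logarithm in the parametric term can then be removed.

The estimators use $\alpha$, $\beta$, and $B$, and adaptation is not treated. Nor do we address the results of [4] on the error variance, the eigenvalues, and the individual scores.

## Appendix

Appendix A contains three lemmas. Appendices B–E prove Theorems 1–4.

## A. Technical Lemmas

Consider one fit from Step 1. For type 1, assume $L\ge2$. For type 2, assume $M\ge2$ and

$$M\delta\ge1\quad\text{or}\quad L=1. \tag{A.1}$$

Put $\mathcal N=\infty$, $ML^2$, and $M^2L^2\delta$ for types 0, 1, and 2, respectively. Put $\zeta=(NM\delta)^{-1}$ for types 0 and 1, and $\zeta=(NM\delta)^{-1}+(NM^2\delta^2)^{-1}$ for type 2. Define

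$$V(\kappa)^2=\frac1{NMLh}+\frac{\kappa}{N\mathcal Nh^2},\qquad \rho_1^2=\frac{V(1)^2}{\delta},\qquad \rho_0^2=\frac1N+\zeta .$$

Let $\omega,\pi,\gamma$ be deterministic signed measures on $[0,1]$ with total variation $\lesssim1$. Suppose that $\omega$ is carried by a dyadic interval of length $\ell\ge h$. Suppose also that it annihilates polynomials of degree less than an integer $q$, where $0\le q\le\lceil\alpha\rceil$. Put

$$\kappa_\pi=h\vee\max_I|\pi|(I),\qquad \kappa_\gamma=\max_J|\gamma|(J),\qquad \chi=\ell^{\min(q,\alpha/2)}+\delta^{\beta/2},$$

$$\Lambda g=\iiint g(s,u,\bar t)\,\omega(ds)\,\pi(du)\,\gamma(dt).$$

**Lemma A.1.** *Assume $\mathcal P_1$ for types 0 and 1, and $\mathcal P_2$ for type 2. Let $c_0$ be sufficiently small. There is an event $\Omega$, determined by the visit times and not depending on $\Lambda$, such that $P(\Omega^c)\lesssim\zeta/\delta$ and*

$$E\,1_\Omega|\Lambda(\hat F-F)|\lesssim h^\alpha+\delta^\beta+\rho_1(\rho_1+\rho_0)+(\kappa_\gamma/\delta)^{1/2}V(\kappa_\pi)+\chi(N^{-1}+\kappa_\gamma\zeta)^{1/2}, \tag{A.2}$$

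$$\{E\,1_\Omega|\Lambda(\hat F-F)|^2\}^{1/2}\lesssim h^\alpha+\delta^\beta+\rho_1+\chi\rho_0. \tag{A.3}$$

*The same bounds hold when $\omega$ acts on $u$ and $\pi$ acts on $s$.*

*Proof.* Let $\mathbf T$ and $\mathbf X$ denote all visit times and all processes in the block. The argument is symmetric in $s$ and $u$.

*(i) Counting units.* Put $\gamma_p=|\gamma|(J)$ if $\tau_p\in J^*$, and $\gamma_p=0$ if $\tau_p$ lies in no $J^*$. Write $p\sim p'$ if the two units share a visit, and let $i(p)$ be the subject of $p$. Then

$$\begin{gathered}
Ew^2\sum_p\gamma_p^2\lesssim\kappa_\gamma w,\qquad Ew^2\sum_{p\sim p'}\gamma_p\gamma_{p'}\lesssim\kappa_\gamma\zeta,\\
Ew^2\sum_{i(p)=i(p')}\gamma_p\gamma_{p'}\lesssim N^{-1}+\kappa_\gamma\zeta .
\end{gathered}\tag{A.4}$$

Indeed, $\sum_J|\gamma|(J)^2\lesssim\kappa_\gamma$, and each $J^*$ contains $O(w^{-1})$ units on average. Two contributing units that share a visit belong to the same $J^*$. The expected number of such pairs in $J^*$ is $O(NM\delta)$ for types 0 and 1, and $O(NM^3\delta^3+NM^2\delta^2)$ for type 2. This gives the first two bounds. For the third, units without a common visit have independent labels, and $Ew\sum_{i(p)=i}\gamma_p\lesssim N^{-1}$.

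Let $H_J=w\sum_pz_Jz_J^T(\tau_p)$. The eigenvalues of $EH_J$ lie in $[2c,(2c)^{-1}]$ for some $c>0$, and the same count gives $E\|H_J-EH_J\|^2\lesssim\zeta$. Let $\Omega$ be the event that all $H_J$ have eigenvalues in $[c,c^{-1}]$. Chebyshev's inequality and a union bound give $P(\Omega^c)\lesssim\zeta/\delta$. Since $z_J$ contains the constant monomial, $w\#\{p:\tau_p\in J^*\}\lesssim1$ on $\Omega$.

Let $(t_p,v_p)$ be the times of the two measurements in a record of $p$, and put $A_I(t)=h^{-1}\int a_Ia_I^Tf(s\mid t)\,ds$. Then

$$\Gamma_Q:=E(\hat\Gamma_Q\mid\mathbf T)=w\sum_pA_I(t_p)\otimes A_{I'}(v_p)\otimes z_Jz_J^T(\tau_p). \tag{A.5}$$

The matrices $A_I(t)$ are uniformly positive definite. We can therefore choose $c_0$ so that $\lambda_{\min}(\Gamma_Q)\ge2c_0$ on $\Omega$.

*(ii) Measurement variation.* Define $\bar\omega=|\omega|(I)/h$ and $\bar\pi=|\pi|(I)/h$ on each $I$. Consider a sum

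$$\mathcal L=w\sum_p\frac1{|\mathcal R_p|}\sum_{(x,y)\in\mathcal R_p}\Phi_p(x)\{y-F(x,\tau_p)\},\qquad |\Phi_p(s,u)|\lesssim\gamma_p\bar\omega(s)\bar\pi(u), \tag{A.6}$$

where the functions $\Phi_p$ are determined by $\mathbf T$. Given the design, $y-F$ is centred and has bounded variance. Only second moments of the errors are needed here, because a product involves two distinct errors.

Write $\bar{\mathcal L}=E(\mathcal L\mid\mathbf X,\mathbf T)=w\sum_pW_p$, where

$$W_p=\iint\Phi_p(s,u)f(s\mid t_p)f(u\mid v_p)\{X_{i(p)}(s,t_p)X_{i(p)}(u,v_p)-F(s,u,\tau_p)\}\,ds\,du.$$

Given $\mathbf T$, the $W_p$ are centred and independent across subjects, and $E(W_p^2\mid\mathbf T)\lesssim\gamma_p^2$. Hence

$$E\bar{\mathcal L}^2\lesssim N^{-1}+\kappa_\gamma\zeta. \tag{A.7}$$

Given $(\mathbf X,\mathbf T)$, two summands in (A.6) are independent unless their records share a measurement. If they do, their conditional covariance, averaged over $\mathbf X$, is

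$$\lesssim E\{|\Phi_p(x)\Phi_{p'}(x')|\mid\mathbf T\}+\gamma_p\gamma_{p'}.$$

The functions $\bar\omega$ and $\bar\pi$ have bounded integrals, with $\bar\omega\lesssim h^{-1}$ and $\bar\pi\le\kappa_\pi/h$. There are two cases.

- One shared measurement requires $p\sim p'$. It occurs for a fraction $O(L^{-1})$ of the record pairs, and the bound is $O(\gamma_p\gamma_{p'}/h)$.
- Two shared measurements require $p=p'$, since a type 2 unit and its reversal almost surely do not both contribute. This occurs for a fraction $O(L^{-2})$, and the bound is $O(\gamma_p^2\kappa_\pi/h^2)$.

By (A.4),

$$E(\mathcal L-\bar{\mathcal L})^2\lesssim\kappa_\gamma\Big\{\frac{\zeta}{Lh}+\frac{w\kappa_\pi}{L^2h^2}\Big\}\lesssim\frac{\kappa_\gamma}{\delta}V(\kappa_\pi)^2. \tag{A.8}$$

The second term in braces is absent for type 0. For type 2, the last step uses (A.1). If $M\delta\ge1$, then $\zeta\lesssim(NM\delta)^{-1}$. If $L=1$, the extra part of $\zeta/h$ is $O(w/h)$, and $w/h\le w\kappa_\pi/h^2$.

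*(iii) Linearization.* Put

$$E_Q=\hat\Gamma_Q-\Gamma_Q,\qquad Z_Q=\mathbb A\{b_Q(y-F)\},\qquad \bar Z_Q=E(Z_Q\mid\mathbf X,\mathbf T).$$

The entries of $Z_Q$ have the form (A.6) with $\kappa_\pi=\kappa_\gamma=1$. The proof of (A.8) also applies to the entries of $\hat\Gamma_Q$, with $y-F$ replaced by 1. Thus

$$E\|E_Q\|^2+E|Z_Q-\bar Z_Q|^2\lesssim\rho_1^2,\qquad E|\bar Z_Q|^2\lesssim\rho_0^2. \tag{A.9}$$

There is a vector $\theta_Q$ with $|\theta_Q|\lesssim1$ and $|F-b_Q^T\theta_Q|\lesssim h^\alpha+\delta^\beta$ on $Q$. To obtain it, compose the Lebesgue polynomial projections in $x$ and in $\tau$. Both are bounded in sup norm, so their Taylor errors add.

On $\Omega$, write $\hat F-F=b_Q^T\Gamma_Q^{-1}Z_Q+R$ on each cell $Q$. We claim that

$$R_Q:=\sup_Q|R|\lesssim h^\alpha+\delta^\beta+(1\wedge\|E_Q\|)(\|E_Q\|+|Z_Q|). \tag{A.10}$$

If $\lambda_{\min}(\hat\Gamma_Q)\ge c_0$, the fitted coefficient minus $\theta_Q+\Gamma_Q^{-1}Z_Q$ equals

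$$(\hat\Gamma_Q^{-1}-\Gamma_Q^{-1})Z_Q+\hat\Gamma_Q^{-1}\mathbb A\{b_Q(F-b_Q^T\theta_Q)\}.$$

Here $\|\hat\Gamma_Q^{-1}-\Gamma_Q^{-1}\|\lesssim1\wedge\|E_Q\|$ and $\mathbb A1_Q\lesssim1+\|E_Q\|$, which gives (A.10). Otherwise $\|E_Q\|\ge c_0$ and $R_Q\lesssim1+|Z_Q|$, so (A.10) holds again.

By (A.9) and Cauchy–Schwarz,

$$E1_\Omega R_Q\lesssim h^\alpha+\delta^\beta+\rho_1(\rho_1+\rho_0).$$

Given $\mathbf T$, the variables $E_Q$ and $\bar Z_Q$ are independent, and $E(|\bar Z_Q|^2\mid\mathbf T)\lesssim1$ on $\Omega$. Bounding the product in (A.10) by $\|E_Q\|+|Z_Q-\bar Z_Q|+\|E_Q\||\bar Z_Q|$ therefore gives

$$(E1_\Omega R_Q^2)^{1/2}\lesssim h^\alpha+\delta^\beta+\rho_1.$$

Both bounds pass to $\Lambda R$, since $\Lambda$ has bounded total variation.

*(iv) Process variation.* The linear part of $1_\Omega\Lambda(\hat F-F)$ is (A.6) with

$$\Phi_p(x)=1_\Omega\,h^{-\dim x}\sum_Q(\Lambda b_Q)^T\Gamma_Q^{-1}b_Q(x,\tau_p).$$

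We show that $E(W_p^2\mid\mathbf T)\lesssim\chi^2\gamma_p^2$ for this choice. This multiplies (A.7) by $\chi^2$. Together with (A.8) and part (iii), it proves (A.2) and (A.3).

Let $\tau_p\in J^*$, and fix $t_J\in J$. By (A.5) and Assumption 1, on $\Omega$,

$$\Gamma_Q^{-1}=A_I(t_J)^{-1}\otimes A_{I'}(t_J)^{-1}\otimes H_J^{-1}+O(\delta^{\beta/2}).$$

Since $\Lambda b_Q$ is a tensor product, it follows that

$$\Phi_p(s,u)f(s\mid t_p)f(u\mid v_p)=g_p\,\omega_J(s)\pi_J(u)+O(\delta^{\beta/2})\gamma_p\bar\omega(s)\bar\pi(u), \tag{A.11}$$

where $|g_p|\lesssim\gamma_p$,

$$\omega_J(s)=h^{-1}\Big(\int a_I\,d\omega\Big)^TA_I(t_J)^{-1}a_I(s)f(s\mid t_J),\qquad s\in I,$$

and $\pi_J$ is defined likewise. By Minkowski's inequality, the error term in (A.11) contributes $O(\delta^{\beta/2}\gamma_p)$ to the conditional $L^2$ norm of $W_p$.

The functions $\omega_J$ and $\pi_J$ have bounded $L^1$ norms. The function $\omega_J$ is carried by the same interval of length $\ell$ as $\omega$. It has the same integrals as $\omega$ against polynomials of degree less than $\alpha$, so it annihilates those of degree less than $q$. Taylor's theorem now gives, for every $t$,

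$$\Big|\int\omega_J(s)\mu(s,t)\,ds\Big|\lesssim\ell^{\min(q,\alpha)},\qquad \iint\omega_J(s)\omega_J(s')C(s,s';t,t)\,ds\,ds'\lesssim\ell^{\min(2q,\alpha)}.$$

For the second bound, note that a monomial in $(s,s')$ of total degree less than $2q$ has degree less than $q$ in one of the variables. By Assumption 2,

$$E\Big[\Big\{\int\omega_J(s)X(s,t)\,ds\Big\}^2X(u,v)^2\Big]\lesssim\ell^{\min(2q,\alpha)}$$

for all $t,u,v$. Integrating against $\pi_J$ and applying Minkowski's inequality finishes the proof. ∎

We apply the lemma to the signed measures $\omega_{s,k}$ defined by $\int g\,d\omega_{s,k}=(\Pi_kg)^{(d)}(s)$. Each is carried by a dyadic interval of length $2^{-k}$, has total variation $O(2^{kd})$, and annihilates polynomials of degree less than $d$. By polynomial reproduction,

$$\Big|\int g\,d\omega_{s,k}-g^{(d)}(s)\Big|\lesssim2^{-k(\alpha-d)}\|g\|_{\mathcal H^\alpha}. \tag{A.12}$$

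**Lemma A.2.** *Let $r\ge n^{-1/2}$. Suppose that, at each fixed point, each of the $K$ independent block estimators of one of the three targets has error at most $r$ with probability at least $3/4$. If $A$ is sufficiently large in terms of $\alpha$ and $d$, their gridded median has uniform error $O(r)$ with probability at least $1-n^{-3}$.*

*Proof.* By Hoeffding's inequality, at least half the blocks fail at a given point with probability at most $e^{-K/8}$. The grid has polynomially many points, so a union bound controls the error on the grid.

Each target is Hölder continuous with exponent $1-d/\alpha$. For $\partial_s^d\mu$ in the variable $t$, this follows from (A.12) by optimizing $2^{-k(\alpha-d)}+2^{kd}|t-t'|$ over $k$. The other cases follow from Assumption 3 and, for the eigenfunction, from $\psi_j=\lambda_j^{-1}G\psi_j$ with $\lambda_j\ge B^{-1}$. The extension off the grid therefore costs $O(n^{-1})$. ∎

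**Lemma A.3.** *Let $\mathrm{KL}$ denote Kullback–Leibler divergence.*

*(1) Suppose that the targets under $P_0,\dots,P_m$ are pairwise at distance at least $2r$, and $\mathrm{KL}(P_k,P_0)\le(\log m)/16$ for all $k$. If $m$ is large, every estimator has error at least $r$ with probability at least $1/2$ under some $P_k$.*

*(2) For two hypotheses at distance at least $2r$, that probability is at least*

$$\max\{e^{-\mathrm{KL}}/4,\ (1-\mathrm{TV})/2\},$$

*where the total variation distance satisfies $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$.*

*(3) If $\Sigma_0,\Sigma_1\succeq I$, then $\mathrm{KL}\{N(0,\Sigma_1),N(0,\Sigma_0)\}\le\|\Sigma_1-\Sigma_0\|_F^2/2$.*

*Proof.* Parts (1) and (2) follow from [18, Theorems 2.2 and 2.5, Lemma 2.5]. For (3), the sum of the divergences in the two directions is $\tfrac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\}$. ∎

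**Conventions for the lower bounds.** All designs are uniform and all errors are standard normal. The variables $\xi,\xi',\xi_r,\xi_r'$ are independent standard normal. The processes $Z,Z_r$ are independent of these and of each other, and are centred Gaussian with covariance $\exp\{-(t-v)^2/\tau^2\}$.

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$, and put

$$\varphi_{k,h}(s)=\varphi\{(s-\tfrac12)/h-k+1\},\qquad 1\le k\le1/(2h).$$

These functions have disjoint supports in $(1/2,1)$. Given $\eta$, we take $h=\eta^{1/\alpha}$ and $\delta=\eta^{1/\beta}$. The Hölder conditions for all hypotheses below then follow by scaling and disjointness of supports. Assumption 2 holds because the processes are Gaussian or bounded.

It suffices to treat each term of a rate separately. For a nonparametric term, we take $\eta$ to be a small multiple of the quantity named in the construction. This is at most a negative power of $n$, so there are at least $n^c$ alternatives for a fixed $c>0$. Lemma A.3(1) then applies once the divergence for one subject, denoted by $\mathrm{KL}_1$, is at most a small multiple of $\nu^{-1}$.

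## B. Proof of Theorem 1

**Upper bound.** For $k\le k^*$ we have $2^{-k\alpha}\ge\eta_\mu\ge(\nu M)^{-\beta/(\beta+1)}$. Together with the definitions in Step 2, this gives

$$\bar\eta_k\le2^{-k\alpha},\qquad \frac{2^{-k\alpha}}{NM\delta_k}\lesssim\bar\eta_k^2,\qquad \frac1{NMLh\delta_k}\lesssim\eta_\mu^2. \tag{B.1}$$

Since $\delta_k^2\ge\eta_\mu$ and $k^*\lesssim\log n$, the events $\Omega$ for all $k$ hold simultaneously outside a set of probability $O\{\log n/(\nu M\eta_\mu)\}=o(1)$. We work on their intersection. Fix $(s,t)$, and let $\gamma$ be the point mass at $t$.

If $d=0$, then (A.3) and (B.1) bound the $L^2$ norm of the error by $O(\bar\eta_0+\nu^{-1/2})$, as required.

If $d\ge\alpha/2$, apply (A.3) with $\omega=h^d\omega_{s,k^*}$ and $q=d$. Here $\chi\lesssim h^{\alpha/2}$ and $\bar\eta_{k^*}\asymp\eta_\mu$. Using (A.12) and $\eta_\mu\ge\nu^{-1}$, the error is

$$\lesssim h^{-d}(\eta_\mu+h^{\alpha/2}\nu^{-1/2})\lesssim\eta_\mu^{1-d/\alpha}.$$

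Now let $0<d<\alpha/2$. The error of (3) equals

$$\sum_{k=0}^{k^*}\partial_s^d(\Pi_k-\Pi_{k-1})(\hat\mu_{h,\delta_k}-\mu)+O(h^{\alpha-d}).$$

For $k\ge1$, the measure $2^{-kd}(\omega_{s,k}-\omega_{s,k-1})$ has $\ell=2^{1-k}$ and $q=\lceil\alpha\rceil$. Hence $\chi\lesssim2^{-k\alpha/2}$ by (B.1). This bound is trivial for $k=0$. By (A.3) and (B.1), the $L^2$ norm of the error is

$$\lesssim\sum_{k=0}^{k^*}2^{kd}(\bar\eta_k+2^{-k\alpha/2}\nu^{-1/2})\lesssim h^{-d}\eta_\mu+\nu^{-1/2}+(\nu M)^{-\vartheta}\sum_{k=0}^{k^*}2^{k(d-\alpha\vartheta)}.$$

The last sum is $O(1)$ if $d<\alpha\vartheta$, and $O(\log n)$ if $d=\alpha\vartheta$. If $d>\alpha\vartheta$, the last term is $\lesssim h^{-d}\bar\eta_{k^*}\le h^{\alpha-d}$. Markov's inequality and Lemma A.2 finish the upper bound.

**Lower bound.** In the first three constructions, the null hypothesis omits the term indexed by $k$.

(a) Let $X=\eta\varphi_{k,h}(s)\varphi_{1,\delta}(t)$. The separation is of order $\eta h^{-d}$, and $\mathrm{KL}_1=ML\eta^2h\delta/2$. This allows $\eta\asymp(\nu ML)^{-1/(2+1/\alpha+1/\beta)}$.

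(b) Let $X=\eta^{1/2}\sum_r\xi_r'\varphi_{r,h}(s)+\eta\varphi_{k,h}(s)$. Revealing $X$ gives $\mathrm{KL}_1\le\eta/2$. The separation is again of order $\eta h^{-d}$, and we may take $\eta\asymp\nu^{-1}$.

(c) For $\ell\in\{1/2,h\}$, let

$$X=\varphi_{1,\ell}(s)\{\ell^{\alpha/2}Z(t)+\eta\varphi_{k,\delta}(t)\}.$$

These laws belong to $\mathcal P_1$ for every $\tau>0$, and their separation is of order $\eta\ell^{-d}$.

Given the design, the observations are Gaussian with a common covariance matrix $\succeq I$. By dominated convergence, as $\tau\to0$, $\mathrm{KL}_1$ tends to its value in the model where the $Z(T_{im})$ are independent. Revealing the expression in braces at each visit bounds that value by $M\eta^2\delta/(2\ell^\alpha)$. Thus $\mathrm{KL}_1\le M\eta^2\delta/\ell^\alpha$ for small $\tau$. The choice $\ell=1/2$ allows $\eta\asymp(\nu M)^{-\vartheta}$, and $\ell=h$ allows $\eta\asymp(\nu M)^{-\beta/(\beta+1)}$.

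(d) Let $X=(\xi+\theta)\varphi(s)$ with $\theta\in\{0,c\nu^{-1/2}\}$. Then $\mathrm{KL}_1\le c^2/(2\nu)$, and Lemma A.3(2) gives the term $\nu^{-1/2}$. Using $cn^{-1/2}$ instead gives the fixed-confidence version in Section 4.2. ∎

## C. Proof of Theorem 2

**Upper bound.** We analyse (4) under conditions that cover both Step 3 and Step 4. Suppose that (A.1) holds if type 2 is used, and that

$$C_0/\nu\le\eta=o(1),\qquad V(h)\lesssim\eta. \tag{C.1}$$

Below, $V,\zeta,\rho_0,\rho_1$ refer to $\hat D$. They dominate the corresponding quantities for $\hat\mu_{h,\delta}$. Since $\alpha,\beta\ge2$, we have $h,\delta\ge\eta^{1/2}$.

Let $\Omega$ be the intersection of the events in Lemma A.1 for the two fits. Except for type 2 with $L=1$, we have $\delta\zeta\lesssim N^{-1}$. In that remaining case, the extra term is $(NM^2\delta)^{-1}\le V(h)^2$. Thus

$$\delta\zeta\lesssim\nu^{-1}+\eta^2,\qquad \rho_0^2\lesssim(\nu^{-1}+\eta^2)/\delta\lesssim\nu^{-1/2}+\eta. \tag{C.2}$$

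In particular $P(\Omega^c)\lesssim C_0^{-1}+o(1)$. Fix $C_0\ge2^\beta$ so large that $P(\Omega^c)\le1/20$ for large $n$.

Next we show that

$$\rho_1(\rho_1+\rho_0)\lesssim\eta. \tag{C.3}$$

First, $\rho_1^2\le V(h)^2/(h\delta)\lesssim\eta$. If $Lh\le1$, then $\zeta\lesssim\rho_1^2$, so $\rho_1\rho_0\lesssim\eta^{1/2}\nu^{-1/2}+\eta\lesssim\eta$. If $Lh>1$, then $L\ge2$ and $\mathcal N\ge ML^2$, so $V(1)^2\le2/(NMLh)\lesssim\eta^2$. In this case (C.2) gives $\rho_1\rho_0\lesssim\eta^{3/2}/\delta\le\eta$.

For $\omega=h^d\omega_{s,k}$ with $2^{-k}=h$, we have $\chi\lesssim\bar\chi:=h^d+\eta^{1/2}$. Define

$$r_d=\nu^{-1/2}+\eta^{1-d/\alpha},\qquad \rho=\eta+\rho_1+\rho_0,\qquad \rho'=h^{-d}(\eta+\rho_1+\bar\chi\rho_0).$$

Because $\bar\chi\nu^{-1/2}\le h^d\nu^{-1/2}+\eta$, (C.2) and (C.3) imply

$$\rho^2\lesssim r_0\le r_d,\qquad \rho\rho'\lesssim h^{-d}(\eta+\bar\chi\nu^{-1/2})\lesssim r_d. \tag{C.4}$$

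Let $\Delta=\tilde G-G$. We claim that, for every $s$ and every $\pi$ of bounded total variation with $V(\kappa_\pi)\lesssim\eta$,

$$E\,1_\Omega\Big|\int\partial_s^d\Delta(s,u)\,\pi(du)\Big|\lesssim r_d. \tag{C.5}$$

The estimator $\tilde G$ is piecewise polynomial. By (A.12), we may therefore replace $\partial_s^d$ by integration against $\omega_{s,k}$, at cost $O(h^{\alpha-d})$.

For each of the two terms involving $\hat D-D$, apply (A.2) with $\gamma$ equal to Lebesgue measure. By (C.2) and (C.3), the result is $\lesssim h^{-d}(\eta+\bar\chi\nu^{-1/2})\lesssim r_d$.

With $e=\hat\mu_{h,\delta}-\mu$, the remaining part of $-\Delta$ is

$$\int\{e(s,t)\mu(u,t)+\mu(s,t)e(u,t)+e(s,t)e(u,t)\}\,dt. \tag{C.6}$$

We bound its three terms in turn.

- For the first, apply (A.2) with $\gamma$ having the bounded density $\int\mu(u,t)\pi(du)$. This gives $O(r_d)$.
- For the second, apply (A.2) with $\omega=\pi$, $q=0$, $\ell=1$, and $\gamma$ having the bounded density $\int\mu(\cdot,t)\,d\omega_{s,k}$. This gives $O(r_0)$.
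- For the third, Cauchy–Schwarz and (A.3) at each $t$ give $O(\rho\rho')$.

By (C.4), this proves (C.5).

The choices in Step 3 satisfy $V(1)\lesssim\eta$ by (2), and hence satisfy (C.1). They also satisfy (A.1). Indeed, if $L\ge2$ and $\eta_2<\eta_1$, then

$$\nu M(M-1)L^2\eta_2^{2+2/\alpha+1/\beta}=1>\nu ML(L-1)\eta_2^{2+2/\alpha}.$$

Hence $M\eta_2^{1/\beta}>1/2$, and $C_0\ge2^\beta$ gives $M\delta\ge1$.

Now take $\pi$ to be a point mass in (C.5). Markov's inequality and Lemma A.2 give both upper bounds.

**Lower bound.** Let $g_1,\dots,g_j$ be smooth orthonormal functions supported in $(0,1/2)$. Put $g=g_j$, $\varphi_k=\varphi_{k,h}$, and

$$X^0(s)=\sum_{r=1}^j(j+1-r)^{1/2}\xi_rg_r(s).$$

(a) *The term $\nu^{-1/2}$.* Put $g_*=\sqrt2\varphi_{1,1/2}$ and

$$X=X^0+(\xi'/2+\theta\xi_j)g_*,\qquad \theta\in\{0,c\nu^{-1/2}\}.$$

Revealing $X$ gives $\mathrm{KL}_1\le2c^2/\nu$. For $s>1/2>u$, the kernel is $\theta g_*(s)g(u)$, so the separation is of order $c\nu^{-1/2}$. Lemma A.3(2) applies. Again, $cn^{-1/2}$ gives the fixed-confidence version.

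(b) *The term $\eta_0$.* Let

$$X=X^0+\eta^{1/2}\sum_r\xi_r'\varphi_r+\eta\xi_j\varphi_k,$$

with the last term omitted under the null. The kernel changes by

$$\eta(g\otimes\varphi_k+\varphi_k\otimes g)+\eta^2\varphi_k\otimes\varphi_k,$$

so the separation is at least a constant times $\eta h^{-d}$.

Revealing $X$ gives $\mathrm{KL}_1\le\eta/2$. Revealing instead all $\xi_r$ and $\xi_r'$, along with the data, gives $\mathrm{KL}_1\le ML\eta^2h/2$. We may therefore take $\eta$ to be a small multiple of either summand of $\eta_0$.

The processes in (a) and (b) are constant in $t$, and their laws belong to $\mathcal P_2$.

(c) *The terms $\eta_1$ and $\min(\eta_1,\eta_2)$.* Under the null, let

$$X=X^0+\eta^{1/2}\Big\{Z_0(t)g(s)+\sum_{r\ge1}Z_r(t)\varphi_r(s)\Big\}. \tag{C.7}$$

Under alternative $k\ge2$, replace $Z_k$ by $Z_1$. The covariance changes by

$$\eta\,e^{-(t-v)^2/\tau^2}\{\varphi_1(s)\varphi_k(u)+\varphi_k(s)\varphi_1(u)\}. \tag{C.8}$$

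The separation is of order $\eta h^{-d}$. Since (C.8) vanishes at $s=u$, the variance of each observation is unchanged. Apply Lemma A.3(3) given the design, and average over the design. Counting same-visit and cross-visit entries separately gives

$$\mathrm{KL}_1\lesssim\eta^2h^2\{ML(L-1)+M(M-1)L^2\tau\}. \tag{C.9}$$

For part (1), take $\tau=1/M$. The laws belong to $\mathcal P_1$, and (C.9) allows $\eta\asymp\eta_1$.

For part (2), take $\tau=\delta$. Since $\eta=h^\alpha=\tau^\beta$, the laws belong to $\mathcal P_2$, and (C.9) allows $\eta\asymp\min(\eta_1,\eta_2)$. ∎

## D. Proof of Theorem 3

Put $\bar n=nM$. Choose $\eta=h^\alpha$ so that $\eta h=c(\bar nL^2)^{-1/2}$, with $c$ small, and write $\varphi_r=\varphi_{r,h}$. Consider the two hypotheses

$$X_i=\eta^{1/2}\sigma_i(\varphi_1\pm\varphi_2),$$

where the $\sigma_i$ are independent symmetric signs. Both belong to $\mathcal P_2$, and their targets are separated by a multiple of $h^{\alpha-d}$.

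Let $P^\pm$ be the laws of the visits listed in uniformly random order. A visit-pooled estimator has the same distribution under $P^\pm$ as under the original laws. By Lemma A.3(2), it suffices to show that $\mathrm{TV}(P^+,P^-)\le1/2$.

Let $\varsigma_k$ be the sign of the subject who owns the $k$th listed visit. Let $Q^\pm$ be the laws obtained by making the $\varsigma_k$ independent symmetric signs. Let $Q^0$ be the law in which, at each visit, $\varphi_1$ and $\varphi_2$ receive their own independent signs.

*Comparison of $P^\pm$ with $Q^\pm$.* Fix one hypothesis. Let $p_1$ and $p_{-1}$ be the densities of one visit given its sign, and put $\bar p=(p_1+p_{-1})/2$. Given the preceding visits, visit $k$ has density $\bar p+m_k(p_1-p_{-1})/2$, where $m_k$ is the conditional mean of $\varsigma_k$. Its divergence from $\bar p$ is at most the chi-square divergence, which is

$$m_k^2\int\frac{(p_1-p_{-1})^2}{4\bar p}\le m_k^2\int(\sqrt{p_1}-\sqrt{p_{-1}})^2\le m_k^2\,\mathrm{KL}(p_1,p_{-1})=4m_k^2\eta Lh.$$

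If we also condition on all $\sigma_i$ and on $\varsigma_1,\dots,\varsigma_{k-1}$, the mean of $\varsigma_k$ becomes the average of the remaining $\bar n-k+1$ signs. These form a sample without replacement from a population with mean $n^{-1}\sum_i\sigma_i$. Jensen's inequality therefore gives

$$Em_k^2\le n^{-1}+(\bar n-k+1)^{-1}.$$

By the chain rule and $M\le n$,

$$\mathrm{KL}(P^\pm,Q^\pm)\le4\eta Lh(M+1+\log\bar n)=\frac{4c(M+1+\log\bar n)}{\sqrt{nM}}\lesssim c.$$

*Comparison of $Q^\pm$ with $Q^0$.* For one visit and $r=1,2$, put

$$U_r=\eta^{1/2}\sum_l\varphi_r(S_l)Y_l,\qquad v_r=\eta\sum_l\varphi_r(S_l)^2.$$

Because the supports are disjoint, the likelihood ratio for this visit is

$$\frac{\cosh(U_1\pm U_2)}{\cosh U_1\cosh U_2}=1\pm\tanh U_1\tanh U_2.$$

Under $Q^0$ and given the design, $U_1$ and $U_2$ are independent, and

$$E\tanh^2U_r\le\min(1,v_r+v_r^2)\le2v_r.$$

The chi-square divergence for one visit is thus at most $4E(v_1v_2)=4\eta^2L(L-1)h^2$. Summing over the independent visits gives $\mathrm{KL}(Q^\pm,Q^0)\le4c^2$.

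Pinsker's inequality along the chain $P^+,Q^+,Q^0,Q^-,P^-$ now gives $\mathrm{TV}(P^+,P^-)\le1/2$ for small $c$. ∎

## E. Proof of Theorem 4

**Upper bound.** The choices in Step 4 satisfy (C.1). For type 1, $V(h)^2\le2/(NMLh)\lesssim\eta^2$. For type 2 with $L=1$, condition (A.1) holds, and the additional term $(NM^2\delta h)^{-1}$ is $O(\eta^2)$ because $\eta\ge\eta_3$. In both cases, $r_d$ has the order claimed in the theorem.

Write $\psi=\psi_j$ and $\lambda=\lambda_j$. Let $\|\cdot\|$ denote the $L^2$ norm of a function or kernel. Since $\psi$ is bounded, the measure $\pi(du)=\psi(u)\,du$ has $\kappa_\pi\lesssim h$. Apply (C.5) at order $d$. Apply it also at order zero and integrate over $s$. This gives

$$E1_\Omega|(\Delta\psi)^{(d)}(s)|\lesssim r_d,\qquad E1_\Omega\|\Delta\psi\|_{L^1}\lesssim r_0.$$

Next apply (A.3) with point masses $\pi$ and $\gamma$, and integrate the squared bounds. Combine the result with (C.6), Cauchy–Schwarz, and Markov's inequality, noting that $\rho\le\rho'$ and $\rho=o(1)$. For each fixed $s$, with probability at least $3/4$, we then have simultaneously

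$$|(\Delta\psi)^{(d)}(s)|\lesssim r_d,\qquad \|\Delta\psi\|_{L^1}\lesssim r_0,\qquad \|\Delta\|\lesssim\rho,\qquad \|\partial_s^d\Delta(s,\cdot)\|\lesssim\rho'. \tag{E.1}$$

Work on this event. Let $\tilde\lambda$ be the eigenvalue belonging to $\tilde\psi$. Orient $\tilde\psi$ towards $\psi$, and put $y=\tilde\psi-\psi$. Weyl's inequality and the eigenvector perturbation bound (see [11, (10) and (12)]) give

$$|\tilde\lambda-\lambda|\le\|\Delta\|,\qquad \|y\|\le2\sqrt2B\|\Delta\|.$$

The eigenvalue equation is

$$(\lambda-G)y=\Delta\tilde\psi-(\tilde\lambda-\lambda)\tilde\psi=\Delta\psi-(\tilde\lambda-\lambda)\psi+O_{L^2}(\rho^2).$$

Let $\mathcal Q$ equal $(\lambda-G)^{-1}$ on $\psi^\perp$ and zero on $\psi$. It is self-adjoint with norm at most $B$. Since $\langle y,\psi\rangle=-\|y\|^2/2$, we obtain

$$\tilde\lambda-\lambda=\langle\Delta\psi,\psi\rangle+O(\rho^2)=O(r_0),\qquad y=\mathcal Q\Delta\psi+O_{L^2}(\rho^2).$$

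The function $g_s=\partial_s^dG(s,\cdot)$ is bounded. So is

$$\mathcal Qg_s=\lambda^{-1}(g_s-\langle g_s,\psi\rangle\psi+G\mathcal Qg_s),$$

because $G$ has a bounded kernel. Therefore

$$|\langle g_s,y\rangle|\lesssim\|\Delta\psi\|_{L^1}+\rho^2\lesssim r_0.$$

Differentiating the two eigenvalue equations gives

$$\tilde\lambda\tilde\psi^{(d)}(s)-\lambda\psi^{(d)}(s)=(\Delta\psi)^{(d)}(s)+\langle\partial_s^d\Delta(s,\cdot),y\rangle+\langle g_s,y\rangle.$$

By (E.1) and (C.4), the right side is $O(r_d+\rho\rho'+r_0)=O(r_d)$. Since $\psi^{(d)}$ is bounded, $\lambda\ge B^{-1}$, and $\tilde\lambda-\lambda=O(r_0)$, it follows that

$$|\tilde\psi^{(d)}(s)-\psi^{(d)}(s)|\lesssim r_d.$$

It remains to check the signs. By Appendix C, with probability at least $1-n^{-3}$, the reference eigenfunction in Step 5 is within $o(1)$ in $L^2$ of one of $\pm\psi$. Every block satisfying (E.1) has $\|y\|=o(1)$, and so receives that same sign. The events (E.1) are independent across blocks. The majority argument of Lemma A.2 therefore proves the upper bound, with total failure probability at most $2n^{-3}$.

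**Lower bound.** We reuse the constructions of Appendix C, with laws in $\mathcal P_2$. Their leading $j$ eigenvalues tend to $j,j-1,\dots,1$, and all others are at most $1/4+o(1)$. Hence Assumption 5 holds.

In construction (a), the operator $G$ acts on the span of $(g,g_*)$ by the matrix

$$\begin{pmatrix}1&\theta\\ \theta&\tfrac14+\theta^2\end{pmatrix}.$$

On $(1/2,1)$, the eigenfunction $\psi_j$ is thus a multiple of $g_*$ with coefficient of order $\theta$. This gives the term $\nu^{-1/2}$.

In construction (b), under alternative $k$, the span of the orthonormal pair $(g,h^{-1/2}\varphi_k)$ is invariant. On it, $G$ has the matrix

$$\begin{pmatrix}1+O(\eta)&\eta h^{1/2}\\ \eta h^{1/2}&O(\eta)\end{pmatrix}. \tag{E.2}$$

Consequently $\psi_j=ag+b\varphi_k$ with $|b|\asymp\eta$. Under every other hypothesis, $\psi_j$ vanishes on the support of $\varphi_k$. The $d$th derivatives are therefore separated by a multiple of $\eta h^{-d}$, whatever their signs. This gives the term $\eta_0^{1-d/\alpha}$. The lower bound (9) is now proved over $\mathcal P_2$, and hence over $\mathcal P_1$, for all $M$ and $L$.

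Finally, let $L=1$. Use the null (C.7) with $\tau=\delta$, and under alternative $k$ replace $Z_k$ by $Z_0$. These laws belong to $\mathcal P_2$ and satisfy Assumption 5. The covariance changes by (C.8) with $g$ in place of $\varphi_1$. Thus (E.2) holds again, and the separation is of order $\eta h^{-d}$. The variances of the observations are unchanged, and there are no same-visit pairs. Lemma A.3(3) gives

$$\mathrm{KL}_1\lesssim\eta^2h\delta M(M-1).$$

This allows $\eta\asymp\eta_3$, which yields (10). ∎

## References

[1] S. Y. Park and A.-M. Staicu, "Longitudinal functional data analysis," *Stat*, vol. 4, pp. 212–226, 2015.

[2] K. Chen, P. Delicado, and H.-G. Müller, "Modelling function-valued stochastic processes, with applications to fertility dynamics," *Journal of the Royal Statistical Society: Series B*, vol. 79, pp. 177–196, 2017.

[3] B. Liu and H.-G. Müller, "Estimating derivatives for samples of sparsely observed functions, with application to online auction dynamics," *Journal of the American Statistical Association*, vol. 104, pp. 704–717, 2009.

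[4] Y. Ma, F. Zhou, and X. Luo, "Partial derivative estimation for underlying functional-valued process in a unified framework," *Journal of Applied Mathematics*, vol. 2020, Article ID 6086983, 2020.

[5] Y. Li and T. Hsing, "Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data," *The Annals of Statistics*, vol. 38, pp. 3321–3351, 2010.

[6] T. T. Cai and M. Yuan, "Optimal estimation of the mean function based on discretely sampled functional data: phase transition," *The Annals of Statistics*, vol. 39, pp. 2330–2355, 2011.

[7] X. Zhang and J.-L. Wang, "From sparse to dense functional data and beyond," *The Annals of Statistics*, vol. 44, pp. 2281–2321, 2016.

[8] X. Dai, H.-G. Müller, and W. Tao, "Derivative principal component analysis for representing the time dynamics of longitudinal and functional data," arXiv:1707.04360.

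[9] P. Hall, H.-G. Müller, and J.-L. Wang, "Properties of principal component methods for functional and longitudinal data analysis," *The Annals of Statistics*, vol. 34, pp. 1493–1517, 2006.

[10] S. Yan and F. Yao, "Functional principal component analysis: minimax optimality from sparse to dense designs and beyond," arXiv:2611.24228.

[11] H. Holzmann and K. Wilk, "Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components," arXiv:2607.01931.

[12] M. Berger and H. Holzmann, "Smooth and rough paths in mean derivative estimation for functional data," arXiv:2503.24066.

[13] H. Zhang and Y. Li, "Unified principal component analysis for sparse and dense functional data under spatial dependency," arXiv:2006.13489.

[14] Q. Hu and H. Dette, "Covariance estimation in spatial functional data: from sparse to dense sampling," arXiv:2612.41558.

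[15] M. Berger and H. Holzmann, "Optimal rates for estimating the covariance kernel from synchronously sampled functional data," arXiv:2407.13641.

[16] A. Ben-Hamou and A. Guyader, "On deviation probabilities in non-parametric regression with heavy-tailed noise," arXiv:2301.10498.

[17] M. H. Neumann and R. von Sachs, "Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra," *The Annals of Statistics*, vol. 25, pp. 38–76, 1997.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
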